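# What Does a Noisy Learning Rate Cost? Tight Query Counts in the Gradient-Descent Model of Output Noise Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

Output noise perturbation defends a classifier by corrupting the gradients that a black-box attacker reconstructs. Aithal and Li model this as Gaussian noise on the learning rate, and estimate that the query count (QC) grows like the inverse signal-to-noise ratio (SNR). We ask what the same model costs an attacker who designs its learning rates and repeated queries for the noise. For quadratic and separable losses with condition number $\kappa$, at fixed confidence and small relative error $\eta$, the answer has order

$$\min\Big\{\kappa,\sqrt{\kappa(1+1/\mathrm{SNR})}\Big\}\log(1/\eta).$$

The cost thus grows only linearly with the noise level and then saturates. It is finite even at zero SNR. The lower bound holds on high-dimensional quadratics, for all adaptive attacks that step along the current gradient without being able to orient it from other information. For plain gradient descent without repeated queries, the optimal dependence on $\kappa$ is $\kappa^\alpha$, where an explicit exponent $\alpha$ moves from $1/2$ to $1$ as the SNR falls. For non-separable losses, we show that the $1/\mathrm{SNR}$ cost can return once the gradient deviates from the radial direction by more than $45^\circ$.

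## 1 Introduction

Black-box attacks on deep neural networks (DNNs) estimate gradients from queries and then run gradient descent on the input [2, 3]. Adding noise to the DNN output is a cheap defense, because finite differences magnify the noise. Aithal and Li [1] show that the estimated gradient acquires a random scalar factor with very low SNR. To convert SNR into QC, they treat this factor as a random learning rate in gradient descent on a monotone loss. They obtain a slowdown $R$ of order $1/\mathrm{SNR}$ at low SNR.

That calculation keeps the attacker's nominal learning rate fixed. In this paper we let the attacker choose it, along with the number of repeated queries in each iteration, and we determine the smallest QC that results.

The starting point is an elementary identity. If a step of size $h$ has a completely random sign, it multiplies an error of curvature $\lambda$ by $1-h\lambda$ or $1+h\lambda$. The average change in log error is

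$$\tfrac12\log|1-h^2\lambda^2|,$$

which is negative for small $h\lambda$. Pure noise therefore makes progress. The difficulty is to make progress at all curvatures at once, and to decide which steps deserve the expense of a reliable sign.

Our contributions, all within the random-learning-rate model, are the following.

- For quadratic and separable losses we give an attack whose leading cost is $\min\{\kappa,\sqrt{\kappa(1+1/\mathrm{SNR})}\}\log(1/\eta)$. The best earlier bound known to us is $\sqrt\kappa(1+1/\mathrm{SNR})\log(1/\eta)$.
- We prove a matching lower bound for the *sign-blind* attacks defined below. They include adaptive learning rates, averaging, normalization, clipping and majority voting.
- We find the exact exponent of $\kappa$ when each iteration uses one query and a learning rate chosen before that query.
- We identify a sharp $45^\circ$ threshold, in terms of the gradient's angle, for an SNR-independent cost on non-separable losses.

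Section 2 reviews earlier work. Section 3 states and discusses the results, Section 4 compares them with existing bounds, and Section 5 concludes. Proofs are in the supplementary material.

## 2 Related work

Besides [1], randomized defenses against query attacks include the input noise of Byun et al. [4]. Simon-Gabriel et al. [5] attack randomized classifiers by adapting the number of queries to the local noise level.

In optimization, a noisy learning rate is an instance of multiplicative gradient noise with strong-growth constant $1+1/\mathrm{SNR}$. Vaswani et al. [6] and Gupta et al. [7] use momentum to obtain cost $\sqrt\kappa(1+1/\mathrm{SNR})\log(1/\eta)$. Their guarantees hold in expectation, for all smooth strongly convex losses and more general noise. Mishkin et al. [8] announced a square-root dependence on the strong-growth constant, but later reported that the proof is invalid. Our setting is narrower and does not settle their question.

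With exact gradients, random stepsizes attain cost $\sqrt\kappa\log(1/\eta)$ asymptotically. This is due to Pronzato and Zhigljavsky [9] and Kalousek [10] for quadratics, and to Altschuler and Parrilo [11] for separable losses. The last paper is the closest in method. From it we take the use of logarithmic potentials, the martingale treatment of varying curvature, and the duality between stepsize distributions and hard spectra. Building hard quadratics from measures on the spectrum is classical [16].

Stabilization by noise is also classical [13]. For a scalar system, Ranade and Sahai [12] study multiplicative actuation noise and distinguish logarithmic from mean-square performance; this corresponds to $\kappa=1$ here. Pairing positive and negative steps is familiar from indefinite linear systems [14] and min-max problems [15]. To our knowledge, the joint dependence on $\kappa$ and SNR has not been determined before.

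## 3 Analysis of Noisy Learning Rates

### 3.1 Model of the Attack and the Noise

The attacker minimizes a loss $f$ on $\mathbb R^d$, with minimizer translated to $\mathbf x^*=\mathbf 0$. One *query* is one gradient estimate. In iteration $k$ the attacker makes $N_k\ge1$ queries and receives $\xi_{k,j}\nabla f(\mathbf x_k)$, where the factors are independent and

$$\xi_{k,j}\sim\mathcal N(m,1),\qquad m=\sqrt{\mathrm{SNR}}\ge0 .$$

Thus SNR is squared mean over variance, as in the definition in [1]. The update is

$$\mathbf x_{k+1}=\mathbf x_k-A_k\nabla f(\mathbf x_k).$$

The attack *succeeds* when $\|\mathbf x_k\|\le\eta\|\mathbf x_0\|$.

**Definition 1.** An attack is *sign-blind* if $A_k=\psi_k(\xi_{k,1},\dots,\xi_{k,N_k})$ for a measurable odd function $\psi_k$. Both $N_k$ and $\psi_k$ may depend on $f$, on all earlier iterations, and on private randomness. It is an *averaging* attack if $A_k$ is the mean of the factors times a real number $h_k$ chosen beforehand. An averaging attack is *oblivious* if the pairs $(h_k,N_k)$ are i.i.d. from a law fixed in advance.

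Any combination of the current gradient estimates with weights depending on their norms and mutual inner products is sign-blind. The definition excludes momentum, returning to an earlier iterate, and orienting the estimate by comparison with earlier gradients.

**Definition 2.** For $\kappa\ge2$, the class $\mathcal F_\kappa$ consists of differentiable losses such that, in some orthonormal coordinates unknown to an oblivious attacker,

$$\partial_i f(\mathbf x)=\lambda_i(\mathbf x)\,x_i,\qquad \lambda_i(\mathbf x)\in[1/\kappa,1].$$

This class contains all quadratics and all separable convex functions with curvature in $[1/\kappa,1]$. It also contains the loss $\frac12\|F(\mathbf{wx})-F(\mathbf{wx}^*)\|^2$ of [1], restricted to the row space of $\mathbf w$, when the rows $\mathbf w_i$ are orthogonal and $F$ acts entrywise and monotonically with $\|\mathbf w_i\|^2F_i'^2\in[1/\kappa,1]$.

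Write

$$H=\min\{\kappa,\,1+1/\mathrm{SNR}\},\qquad Q=\sqrt{\kappa H},$$

with $1/0=\infty$. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

### 3.2 Optimal Trade-off between Noise and Query Count

**Theorem 1.** *For every $\kappa\ge2$ and $\mathrm{SNR}\ge0$ there is an oblivious averaging attack with the following property. For every $f\in\mathcal F_\kappa$, every $\mathbf x_0$, and all $\eta,\delta\in(0,1/2)$, it succeeds with probability at least $1-\delta$ using at most*

$$CQ\big[\log(1/\eta)+\log\kappa\,\log(d/\delta)\big]$$

*queries.*

Appendix B gives the proof. Measure a step by its effective learning rate $h$. Steps with $h\lesssim H$ use one query and a deliberately random sign, and their sizes have a tail close to $1/h$. Steps with $H\lesssim h\lesssim\kappa$ have a tail close to $1/\sqrt{Hh}$ and use about $H(h/H)^{1/4}$ queries, which makes their signs reliable. These long steps occur with probability $O(1/H)$, so an iteration costs $O(1)$ queries on average.

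**Theorem 2.** *Let $\kappa\ge2$, $\mathrm{SNR}\ge0$ and $\eta\in(0,1)$. For every positive integer $T\le cQ\log(1/\eta)$ there are a quadratic $f\in\mathcal F_\kappa$ in dimension $T+1$ and a starting point on which every sign-blind attack succeeds within $T$ queries with probability at most $\eta^c$.*

Appendix C gives the proof. For fixed $\delta$ and small $\eta$, the two bounds agree up to a constant factor once $\log(1/\eta)\ge\log^2\kappa$, even allowing for the dimension of the hard instance.

Noiseless descent with the best constant learning rate costs $\Theta(\kappa\log(1/\eta))$ on $\mathcal F_\kappa$. Against this baseline, the slowdown $R$ at high accuracy is at most an absolute constant, whatever the SNR. Against the best noiseless schedule, it is

$$R\asymp\sqrt H=\min\Big\{\sqrt\kappa,\sqrt{1+1/\mathrm{SNR}}\Big\}.$$

In [1] the SNR is proportional to $\sigma^{-2}$, where $\sigma$ is the standard deviation of the output noise. So $R$ grows linearly in $\sigma$ for $1/\kappa\le\mathrm{SNR}\le1$, and further noise gains only a constant factor.

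The calculation in [1] replaces $\prod_k|1-A_k\lambda|$ by its linear part. For a rate with mean $a$, this keeps a drift $a\lambda$ and omits a second-order drift of about $a^2\lambda^2/(2\,\mathrm{SNR})$, which favors the attacker. The omitted term dominates in the regime where the predicted $R$ is large.

### 3.3 Attacks without Repeated Queries

Next we measure what repetition contributes. Let $\xi\sim\mathcal N(m,1)$, with positive and negative parts $\xi_+$ and $\xi_-$.

**Theorem 3.** *Fix $0<\mathrm{SNR}<\infty$. The equation*

$$\cos(\pi\alpha)\,E[\xi_+^\alpha]+E[\xi_-^\alpha]=0$$

*has a unique solution $\alpha\in(1/2,1)$. It decreases strictly with SNR, with limits $1$ as $\mathrm{SNR}\to0$ and $1/2$ as $\mathrm{SNR}\to\infty$. For averaging attacks with $N_k\equiv1$, Theorems 1 and 2 both hold with $Q$ replaced by $\kappa^\alpha$ and with constants depending only on SNR.*

Appendix D gives the proof. Any positive SNR therefore allows a polynomial improvement over noiseless constant-rate descent as $\kappa\to\infty$. Conversely, at any finite SNR, an averaging attack needs repeated queries to reach the exponent $1/2$.

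### 3.4 Properties of the Loss that Restore the Defense

Near a nondegenerate minimum, separability is unnecessary.

**Lemma 1.** *Suppose $\|\nabla f(\mathbf x)-\Lambda\mathbf x\|\le L\|\mathbf x\|^2$ for $\|\mathbf x\|\le1$, where $\Lambda$ is symmetric with spectrum in $[1/\kappa,1]$. Then the conclusion of Theorem 1 holds whenever $\|\mathbf x_0\|\le r_0$, for some $r_0>0$ depending only on $\kappa,d,L,\delta$.*

Appendix E gives the proof. The radius obtained is small, but it is independent of SNR and $\eta$. Globally, the angle between $\nabla f(\mathbf x)$ and $\mathbf x$ matters.

**Theorem 4.** *Let $\mathcal G_{\kappa,\omega}$ be the class of losses for which, at every $\mathbf x\ne\mathbf0$, this angle is at most $\omega$ and $\|\nabla f(\mathbf x)\|/\|\mathbf x\|\in[1/\kappa,1]$. For a piecewise smooth loss, use the gradient of an adjacent piece at a kink. Constants below depend only on $\omega$.*

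*(a) If $\omega<\pi/4$, then at every SNR an oblivious averaging attack succeeds on every $f\in\mathcal G_{\kappa,\omega}$ with probability at least $1-\delta$ within $C\kappa^2\log(1/(\eta\delta))$ queries, for $\eta,\delta\in(0,1/2)$.*

*(b) If $\pi/4<\omega<\pi/2$, there is a continuous piecewise linear $F:\mathbb R^2\to\mathbb R$, increasing along every ray from the origin, such that $f=F^2/2\in\mathcal G_{\sec\omega,\omega}$ and the following holds. From any $\mathbf x_0\ne\mathbf 0$, every sign-blind attack succeeds within $T$ queries with probability at most $\eta^c e^{2T\cdot\mathrm{SNR}}$.*

Appendix F gives the proof. The function in (b) is a ReLU network that is monotone between any starting point and the optimum. On it, a cost of order $\log(1/\eta)/\mathrm{SNR}$ is necessary for small $\eta$, as [1] predicted. The mechanism is that random sideways motion increases the distance to the optimum.

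## 4 Comparison with Existing Bounds

Table 1 collects the proved bounds. We report no experiments.

| Method | QC per unit of $\log(1/\eta)$ | Losses | Guarantee |
|---|---|---|---|
| Constant learning rate, see [7] | $O(\kappa(1+1/\mathrm{SNR}))$ | smooth strongly convex | expectation |
| Momentum [6, 7] | $O(\sqrt\kappa(1+1/\mathrm{SNR}))$ | smooth strongly convex | expectation |
| Arcsine stepsizes, no noise [11] | $\Theta(\sqrt\kappa)$ | separable | almost sure |
| Averaging with $N_k\equiv1$ (Theorem 3) | $\Theta(\kappa^\alpha)$ at fixed SNR | $\mathcal F_\kappa$ | high probability |
| Sign-blind (Theorems 1, 2) | $\Theta(\min\{\kappa,\sqrt{\kappa(1+1/\mathrm{SNR})}\})$ | $\mathcal F_\kappa$ | high probability |

*Table 1: Leading query counts as $\eta\to0$.*

The type of guarantee is essential. For an averaging step with $N$ queries, minimizing over $h$ gives

$$E(1-A\lambda)^2\ge(1+N\cdot\mathrm{SNR})^{-1}\ge e^{-N\cdot\mathrm{SNR}}.$$

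Such attacks therefore do pay $1/\mathrm{SNR}$ to reduce the *mean-square* error, which can be dominated by rare bad runs. For security the relevant quantity is the probability of success, and this is also the criterion in [1].

## 5 Conclusions

In the random-learning-rate model, the protection that noise gives to quadratic and separable losses grows like $\mathrm{SNR}^{-1/2}$ and saturates at $\mathrm{SNR}\asymp1/\kappa$. A low gradient SNR alone therefore does not certify a high QC, although suitable geometry can restore the $1/\mathrm{SNR}$ cost.

The model holds the SNR fixed and leaves the line of the gradient intact, so our results are not query bounds for a deployed DNN. The global cost for general smooth strongly convex losses remains open.

---

# Supplementary Material

## A Logarithmic Integrals

We use the classical Mellin integrals, valid for $0<\gamma<1$:

$$\int_0^\infty\frac{\log|1-t|}{t^{1+\gamma}}\,dt=\frac\pi\gamma\cot\pi\gamma,\qquad
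\int_0^\infty\frac{\log(1+t)}{t^{1+\gamma}}\,dt=\frac{\pi}{\gamma\sin\pi\gamma}.\tag{1}$$

For $z>0$ define $G_\gamma(z)=\int_0^1\log|1-zv|\,v^{-1-\gamma}dv$. Rescaling gives

$$\int_1^B\log|1-zv|\,v^{-1-\gamma}dv=B^{-\gamma}G_\gamma(Bz)-G_\gamma(z).\tag{2}$$

**Lemma 2.** *For $1/2\le\gamma<1$ and $z>0$,*

$$-\frac{Cz}{1-\gamma}\le G_\gamma(z)\le-c\Big[\log(1+z)+(\gamma-\tfrac12)\min(z,z^\gamma)\Big].$$

*Proof.* For $z\le1/2$, the lower bound follows from $\log(1-t)\ge-2t$ on $[0,1/2]$. For $z>1/2$, it follows from $z^\gamma\le2z$ and

$$G_\gamma(z)\ge z^\gamma\int_0^2\log|1-t|\,t^{-1-\gamma}dt.$$

For the upper bound, first let $z\le2$. The integrand is nonpositive, and the range $v\le1/2$ gives $G_\gamma(z)\le-z$. For $z\ge2$, (1) gives

$$G_\gamma(z)=\frac\pi\gamma\cot(\pi\gamma)\,z^\gamma-\int_1^\infty\log(zv-1)\,v^{-1-\gamma}dv.$$

The first term is at most $-(\gamma-\frac12)z^\gamma$. The logarithm in the integral is nonnegative, and is at least $\log(1+z)$ for $v\ge2$. ∎

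**Lemma 3.** *If $g$ is supported on $[1/2,\infty)$ and $|g(v)|\le bv^{-3/2}$, then for every real $y$,*

$$\Big|\int g(v)\log|1-yv|\,dv-\log(1+|y|)\int g(v)\,dv\Big|\le Cb.$$

*Proof.* Put $\Delta(v)=\log|1-yv|-\log(1+|y|)$. Always $\Delta(v)\le\log(1+v)$. If $yv\notin[1/2,2]$, then $|1-yv|\ge(1+|y|v)/3$, so $\Delta(v)\ge-\log6$. The remaining range is nonempty only if $0<y\le4$. Since $v^{-3/2}\le\sqrt2/v$, its contribution to $\int|\Delta|v^{-3/2}dv$ is at most

$$\sqrt2\int_{1/2}^2\big(\big|\log|1-t|\big|+\log5\big)\frac{dt}t<\infty.\qquad∎$$

Finally, for $t\ge0$ let

$$D(t)=\big(\log^2|1-t|+\log^2(1+2t)\big)(1+2t)^{1/8}.$$

By Taylor's theorem, if $0<p\le1/8$ and $\log|1-t|\le X\le\log(1+2t)$, then

$$e^{pX}\le1+pX+p^2D(t).\tag{3}$$

We have $D(t)\le Ct^2$ for $t\le1/2$, and $\int_0^\infty D(t)t^{-1-q}dt\le C$ for $q\in[1/2,3/2]$.

## B Proof of Theorem 1

Set $\tau=1/(8\log\kappa)$, $\gamma=\frac12+\tau\le\frac34$ and $p=c_0\tau$, where $c_0$ is a sufficiently small absolute constant. Note that $u^\tau\asymp1$ for $u\in[1/\kappa,\kappa]$. We construct a law for one iteration such that

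$$E|1-A\lambda|^p\le1-cp/Q\quad\text{for all }\lambda\in[1/\kappa,1],\qquad EN\le C,\qquad N\le CQ.\tag{4}$$

Fix $\lambda$, put $z=H\lambda$, and write

$$S(z)=\min(z^2,z^{2\gamma}),\qquad M(z)=\log(1+z^2)+\tau S(z).$$

**Short steps.** Let $\nu_1$ have density $C_1\ge1$ on $(0,1]$ and density $v^{-1-\gamma}$ on $(1,H^2]$. A short step with parameter $v$ makes one query and uses

$$A=\pm\tfrac12\sqrt v\,\zeta,\qquad \zeta=\xi/\sqrt{1+m^2},$$

with an independent fair sign. Here $E\zeta^2=1$ and $E\zeta^4\le3$, so the Paley–Zygmund inequality gives $P[\zeta^2\ge1/2]\ge1/12$.

With $y=\lambda^2/4$, we have $E\log|1-A\lambda|=\frac12E\log|1-vy\zeta^2|$. For $v\le1$, Jensen's inequality bounds this by

$$\tfrac14\log(1-2vy+3v^2y^2)\le-vy/4.$$

By (2) and the lower bound in Lemma 2,

$$\int E\log|1-A\lambda|\,d\nu_1\le-\frac{C_1y}8+Cy+\frac12H^{-2\gamma}E\,G_\gamma(z^2\zeta^2/4).$$

Choose $C_1$ so that the first two terms have nonpositive sum. Since $G_\gamma\le0$, applying Lemma 2 on the event $\zeta^2\ge1/2$ bounds the last term by $-cM(z)/H$.

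For the remainder in (3), use $d\nu_1\le C_1v^{-1-\gamma}dv$ on $(0,H^2]$. With $u=z|\zeta|/2$, a change of variables gives

$$\int D(|A|\lambda)\,d\nu_1\le CH^{-2\gamma}u^{2\gamma}\int_0^uD(t)t^{-1-2\gamma}dt\le\frac{CS(u)}H\le\frac{C(1+\zeta^2)S(z)}H.$$

For small $c_0$ this remainder is absorbed by the term $\tau S(z)$ in $M(z)$. Hence

$$\int\big(E|1-A\lambda|^p-1\big)\,d\nu_1\le-cpM(z)/H.\tag{5}$$

If $H=\kappa$, then $z\ge1$ and $Q=\kappa$. Normalizing $\nu_1$ proves (4) in this case.

**Long steps.** Now suppose $H=1+1/\mathrm{SNR}<\kappa$, and put $B=\kappa/H$ and $\gamma'=9/16$. Let $\nu_2$ have density

$$v^{-1-\gamma}+v^{-1-\gamma'}\le2v^{-3/2}\qquad\text{on }[1,B].$$

A long step with parameter $v$ averages

$$N(v)=\big\lceil v^{1/4}/(\epsilon_0^2\,\mathrm{SNR})\big\rceil$$

queries and uses $h=Hv/m$, where $\epsilon_0\le1$ is a small absolute constant. Then $A=Hv(1+\epsilon Z)$, with $Z$ standard normal and $\epsilon\le\epsilon_0v^{-1/8}$.

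Put $t=zv$. By Jensen's inequality, $E|1-A\lambda|^p\le e^{pX}$, where

$$X=\tfrac12\log\big((1-t)^2+t^2\epsilon^2\big)\in\big[\log|1-t|,\ \log(1+2t)\big].$$

Thus (3) applies, and its remainder satisfies $\int D(zv)\,d\nu_2\le C\sqrt z$.

To estimate $\int X\,d\nu_2$, put $u=t\epsilon/|1-t|$. Treating $t\le1/2$ and $t>1/2$ separately,

$$X-\log|1-t|=\tfrac12\log(1+u^2)\le\min(u,\sqrt u)\le\frac{2\sqrt\epsilon\,t}{\sqrt{|1-t^2|}}.$$

Since $\sqrt\epsilon\,v^{-3/2}\le\sqrt{\epsilon_0}\,v^{-1-\gamma'}$, this difference has $\nu_2$-integral at most $C\sqrt{\epsilon_0}\,z^{\gamma'}$.

Also $Bz=\kappa\lambda\ge1$, so (2) and Lemma 2 give

$$\int\log|1-zv|\,d\nu_2\le-c\big[B^{-1/2}+\tau\sqrt z+z^{\gamma'}\big]+Cz.$$

Choose absolute constants $\epsilon_0,z_0>0$ so that $C\sqrt{\epsilon_0}\,z^{\gamma'}+Cz\le cz^{\gamma'}$ for $z\le z_0$. For such $z$,

$$\int X\,d\nu_2\le-c\big[B^{-1/2}+\tau\sqrt z\big],$$

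and the term $\tau\sqrt z$ absorbs the remainder when $c_0$ is small.

For $z>z_0$ use instead

$$\int X\,d\nu_2\le\int\log(1+2zv)\,d\nu_2\le C\log(1+z^2).$$

In this range $\sqrt z\le CS(z)$ and $B^{-1/2}\le1\le CM(z)$. In both ranges, therefore,

$$\int\big(E|1-A\lambda|^p-1\big)\,d\nu_2\le-cpB^{-1/2}+CpM(z).\tag{6}$$

**The mixture.** Draw the type and parameter of each step from the normalization of $C_2\nu_1+\nu_2/H$. Take $C_2\ge1$ large enough that (5) cancels the last term of (6). The total mass lies between $1$ and $C$, and $H\sqrt B=Q$. This proves the first part of (4). The other parts follow from $N(v)\le CHv^{1/4}\le CQ$ and $\int_1^\infty v^{-5/4}dv<\infty$.

**Iteration.** The number $\lambda_i(\mathbf x_k)$ is determined before $A_k$ is drawn. So (4) gives $E|x_{n,i}|^p\le e^{-cpn/Q}|x_{0,i}|^p$. Markov's inequality and a union bound yield

$$P\big[\|\mathbf x_n\|>\eta\|\mathbf x_0\|\big]\le d\,\eta^{-p}e^{-cpn/Q}.$$

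This is at most $\delta/2$ for $n=\lceil CQ[\log(1/\eta)+p^{-1}\log(2d/\delta)]\rceil$.

Finally, let $\bar N=CQ$ be the bound on $N$. Then $Ee^{N/\bar N}\le1+2EN/\bar N$. With probability at least $1-\delta/2$, the $n$ iterations therefore use at most $2nEN+\bar N\log(2/\delta)$ queries. ∎

## C Proof of Theorem 2

The following lemma limits the progress of a sign-blind step.

**Lemma 4.** *Let $W:\mathbb R\to\mathbb R$ be measurable. Suppose that, for some $b_0,b_1,q>0$,*

1. *$W(y)\ge-b_1$ for all $y$;*
2. *$|W(y)|\le b_1|y|^q$ for $|y|\le1$;*
3. *$W(y)+W(-y)\ge b_0\min(|y|^{2q},1)$ for all $y$.*

*Then, with $s=b_0/(2(b_0+b_1)^2)$, every measurable odd $\psi:\mathbb R^N\to\mathbb R$ satisfies*

$$E\exp\big(-sW(\psi(\xi_1,\dots,\xi_N))\big)\le\exp\big(2\min(1,N\cdot\mathrm{SNR})\big).$$

*Proof.* Replace $W$ by $\min(W,b_0+b_1)$. This preserves the three conditions and can only increase the expectation. The even and odd parts of $W$ now satisfy $sW_o^2\le W_e$ everywhere.

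Condition on the unordered pair $\{\boldsymbol\xi,-\boldsymbol\xi\}=\{\mathbf u,-\mathbf u\}$. The two signs have probabilities $(1\pm\theta)/2$, where $\theta=\tanh(m\sum_ju_j)$. Evaluate $W_e$ and $W_o$ at $\psi(\mathbf u)$. By oddness and Hoeffding's lemma, the conditional expectation is at most

$$\exp\big(-sW_e+s|\theta W_o|+\tfrac12s^2W_o^2\big)\le\exp\big(s|\theta W_o|-\tfrac12s^2W_o^2\big)\le e^{\theta^2/2}\le1+\theta^2.$$

The variable $m\sum_j\xi_j$ has mean and variance both equal to $Nm^2$. Hence

$$E\theta^2\le\min(1,Nm^2+N^2m^4)\le2\min(1,Nm^2).\qquad∎$$

**From a spectrum to an instance.** Let $\mu$ be a probability measure with a density on $[1/\kappa,1]$. Gaussian quadrature provides $T+1$ nodes $\lambda_i$ in this interval and positive weights $\pi_i$ that integrate all polynomials of degree at most $2T+1$ exactly. Take $f=\frac12\sum_i\lambda_ix_i^2$ and $x_{0,i}=\sqrt{\pi_i}$. Then $\|\mathbf x_0\|=1$, and for $k\le T$,

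$$\|\mathbf x_k\|^2=\int\prod_{j<k}(1-A_j\lambda)^2\,d\mu(\lambda).$$

By Jensen's inequality, for every realization of the steps,

$$\log\|\mathbf x_k\|\ge\sum_{j<k}\int\log|1-A_j\lambda|\,d\mu(\lambda).\tag{7}$$

**The hard spectrum.** Again write $z=H\lambda$ and $B=\kappa/H\ge1$. Let $\rho$ have density $w(z)z^{-2}$ on $(0,\infty)$, where

$$w(z)=\begin{cases}0,&z<1/B,\\ \sqrt z,&1/B\le z\le1,\\ 4-z^{-1/2},&z>1.\end{cases}$$

Its total mass is $|\rho|=2\sqrt B+4/3$. We check that $W(y)=\int\log|1-yz|\,d\rho(z)$ satisfies Lemma 4 with $q=3/4$ and absolute constants.

*Condition 1.* For $y\le0$, $W(y)\ge0$. For $y>0$, split the density as $z^{-3/2}\mathbf 1_{z\ge1/B}+g(z)$, where

$$g(z)=\big(4z^{-2}-z^{-5/2}-z^{-3/2}\big)\mathbf 1_{z>1}.$$

By (1), the first part contributes $-\sqrt B\,G_{1/2}(y/B)\ge0$. Since $\int g=4/3>0$, Lemma 3 shows that the second contributes at least $-C$.

*Condition 2.* The density is at most $4z^{-7/4}$, so rescaling gives $|W(y)|\le C|y|^{3/4}$.

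*Condition 3.* By (1) and Lemma 2, for $u>0$ and $y\ne0$,

$$\int_u^\infty\log|1-y^2z^2|\,\frac{dz}{z^2}=-\frac{G_{1/2}(u^2y^2)}{2u}\ge\frac cu\log(1+u^2y^2).$$

Integrate this against $dw(u)$. That measure is nonnegative, and has density $\frac12u^{-3/2}$ for $u>1$. Therefore

$$W(y)+W(-y)\ge c\int_{\max(1,1/|y|)}^\infty u^{-5/2}du\ge c\min(|y|^{3/2},1).$$

**Truncation.** The mass of $\rho$ beyond $H$ is at most $4/H$. Spread this mass uniformly over $[H/2,H]$. In the variable $v=z/H$, the change is a signed density of total mass zero, bounded by $(C/H)v^{-3/2}$ on $[1/2,\infty)$. By Lemma 3, it changes $W$ by at most $C/H$, uniformly in $y$.

Normalize the resulting measure and map it to $\lambda=z/H$. Since $\kappa\ge2$, we obtain a measure $\mu$ on $[1/\kappa,1]$. Inequality (7) becomes

$$|\rho|\log\|\mathbf x_k\|\ge\sum_{j<k}W(A_j/H)-Ck/H.$$

**Conclusion.** We have $\min(1,N\cdot\mathrm{SNR})\le2N/H$. By Lemma 4,

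$$Y_k=\exp\Big(-s\sum_{j<k}W(A_j/H)-\frac4H\sum_{j<k}N_j\Big)$$

is a nonnegative supermartingale with $Y_0=1$. If the attack succeeds at iteration $k$ after at most $T$ queries, then $k\le T$ and

$$\log Y_k\ge2s\sqrt B\log(1/\eta)-CT/H=\sqrt B\,\big[2s\log(1/\eta)-CT/Q\big].$$

For $T\le cQ\log(1/\eta)$ this is at least $s\log(1/\eta)$. By the maximal inequality for nonnegative supermartingales, the event has probability at most $\eta^s$. ∎

## D Proof of Theorem 3

In this appendix constants may depend on $m>0$. Let $\varphi(t)=E\log|1-t\xi|$ and $h_0=m/(1+m^2)$. Jensen's inequality gives

$$\varphi(t)\le\tfrac12\log\big(1-2mt+(1+m^2)t^2\big)\le-mt/2\qquad(0<t\le h_0).\tag{8}$$

Also $\varphi(t)\to\infty$ as $t\to\infty$. For $t>0$ we have $\varphi(-t)\ge\varphi(t)$, because the density of $\xi$ is larger at each $u>0$ than at $-u$.

**One sign change.** For standard normal $Z$, the derivative of $E\log|y-Z|$ is the rescaled Dawson function

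$$U(y)=\int_0^\infty e^{-u^2/2}\sin(uy)\,du,\qquad U'(y)=1-yU(y).$$

So the derivative of $r\mapsto\varphi(1/r)$ is $K(r)=U(r-m)-1/r$. At any positive zero of $K$,

$$K'(r)=m/r+1/r^2>0.$$

Hence $K$ changes sign at most once, from negative to positive. Together with (8) and $\varphi(\infty)=\infty$, this shows that for some $t_0>0$, $\varphi$ is negative on $(0,t_0)$ and positive on $(t_0,\infty)$.

**The exponent.** By (1),

$$I(\gamma):=\int_0^\infty\varphi(t)t^{-1-\gamma}dt=\frac{\pi}{\gamma\sin\pi\gamma}\Big(\cos(\pi\gamma)E\xi_+^\gamma+E\xi_-^\gamma\Big).$$

The bracket is positive at $\gamma=1/2$ and equals $-m$ at $\gamma=1$. Moreover,

$$\frac d{d\gamma}\big[t_0^\gamma I(\gamma)\big]=-\int_0^\infty\varphi(t)\log(t/t_0)\,(t/t_0)^{-\gamma}\frac{dt}t<0.\tag{9}$$

So there is a unique root $\alpha$. The ratio $E\xi_-^\gamma/E\xi_+^\gamma$ decreases strictly in $m$. It tends to $1$ as $m\to0$ and to $0$ as $m\to\infty$, uniformly for $\gamma\in[1/2,1]$. This gives the monotonicity and limits of $\alpha$.

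**Upper bound.** Put $\tau=(1-\alpha)/(4\log\kappa)$ and $\gamma=\alpha+\tau$. Then $\gamma$ is bounded away from $1$, and (9) gives $I(\gamma)\le-c\tau$. Choose $t_1\ge1$ with $\varphi\ge1$ on $[t_1,\infty)$.

Let $\nu$ have density $C_1$ on $(0,h_0]$ and density $h^{-1-\gamma}$ on $(h_0,t_1\kappa]$. For $\lambda\in[1/\kappa,1]$,

$$\int\varphi(\lambda h)\,d\nu=\lambda^\gamma I(\gamma)+\int_0^{h_0}\varphi(\lambda h)\big(C_1-h^{-1-\gamma}\big)dh-\int_{t_1\kappa}^\infty\varphi(\lambda h)h^{-1-\gamma}dh.$$

By (8) and the lower bound in Lemma 2, the middle term is at most $-C_1mh_0^2\lambda/4+C\lambda$. This is nonpositive for large $C_1$. Thus

$$\int\varphi(\lambda h)\,d\nu\le-c\tau\lambda^\gamma-c\kappa^{-\alpha}.$$

Rescaling also gives $\int E\,D(\lambda h|\xi|)\,d\nu\le C\lambda^\gamma$. Draw $h$ from the normalization of $\nu$, and take $p=c_0\tau$ with $c_0$ small. By (3),

$$E|1-h\xi\lambda|^p\le1-cp\kappa^{-\alpha}.$$

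The iteration argument of Appendix B completes the upper bound.

**Lower bound.** Define

$$V(y)=\alpha\int_1^\infty\log|1-yz|\,z^{-1-\alpha}dz.$$

Then $|V(y)|\le C|y|^\alpha$, and Lemma 3 gives $V(y)\ge\log(1+|y|)-C$. We claim that for some $s\in(0,1]$,

$$Ee^{-sV(h\xi)}\le1\qquad\text{for every real }h.\tag{10}$$

For $|h|\ge h_1$, with $h_1$ large, $Ee^{-V(h\xi)}\le C\,E(1+|h\xi|)^{-1}\le1$. Jensen's inequality then gives (10) for every $s\le1$.

For $0<|h|\le h_1$, the facts $\varphi(-t)\ge\varphi(t)$ and $I(\alpha)=0$ give

$$EV(h\xi)\ge-\alpha|h|^\alpha\int_0^{|h|}\varphi(t)t^{-1-\alpha}dt\ge c|h|.$$

The last inequality follows from (8) for $|h|\le h_0$. For the remaining $h$ it follows by compactness, since the single sign change makes the integral strictly negative. Because $2\alpha>1$, we also have $EV(h\xi)^2\le C|h|$ in this range. As $V\ge-C$, we have $e^{-sV}\le1-sV+Cs^2V^2$, and (10) follows for small $s$.

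Now take the probability density $\alpha z^{-1-\alpha}$ on $[1,\infty)$, and spread its mass beyond $\kappa$ uniformly over $[\kappa/2,\kappa]$. By Lemma 3 this changes $V$ by at most $C\kappa^{-\alpha}$. With $\lambda=z/\kappa$, inequality (7) gives an instance on which

$$\log\|\mathbf x_k\|\ge\sum_{j<k}V(A_j/\kappa)-CT\kappa^{-\alpha}\qquad(k\le T).$$

By (10), $\exp(-s\sum_{j<k}V(A_j/\kappa))$ is a supermartingale starting at $1$. If $T\le c\kappa^\alpha\log(1/\eta)$, success requires it to reach $\eta^{-s/2}$. This has probability at most $\eta^{s/2}$. ∎

## E Proof of Lemma 1

Use the attack and the exponent $p$ of Appendix B, and assume $L\ge1$ without loss of generality. In an eigenbasis of $\Lambda$, let $\Phi(\mathbf x)=\sum_i|x_i|^p$. Then $\|\mathbf x\|^p\le\Phi(\mathbf x)\le d\|\mathbf x\|^p$.

By (4) at $\lambda=1$ and subadditivity of $|\cdot|^p$, we have $E|A|^p\le2$. So whenever $\Phi(\mathbf x_k)\le1$,

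$$E[\Phi(\mathbf x_{k+1})\mid\mathbf x_k]\le(1-cp/Q)\,\Phi(\mathbf x_k)+2dL^p\,\Phi(\mathbf x_k)^2.$$

Put $\Phi_*=\min\{1,cp/(4\kappa dL^p)\}$. Since $Q\le\kappa$, the right side is at most $(1-cp/(2Q))\Phi(\mathbf x_k)$ whenever $\Phi(\mathbf x_k)\le\Phi_*$.

Stop the process when $\Phi$ first exceeds $\Phi_*$. The stopped process is a supermartingale, so stopping has probability at most $dr_0^p/\Phi_*$. Choose $r_0$ to make this at most $\delta/4$. The probability that the process has not stopped by time $n$ and $\|\mathbf x_n\|>\eta\|\mathbf x_0\|$ is at most $d\eta^{-p}e^{-cpn/(2Q)}$. The choice of $n$ and the query count now follow as in Appendix B. ∎

## F Proof of Theorem 4

At the current point, let $\chi$ be the angle between $\nabla f(\mathbf x)$ and $\mathbf x$. Define the complex number $\lambda=e^{i\chi}\|\nabla f(\mathbf x)\|/\|\mathbf x\|$. A step multiplies $\|\mathbf x\|$ by exactly $|1-A\lambda|$.

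**Part (a).** Use one query and $A=\pm h\zeta$, with a fair sign, $\zeta$ as in Appendix B, and a constant $h\le1$. Put

$$u=|1-A\lambda|^2-1=-2A\operatorname{Re}\lambda+A^2|\lambda|^2,\qquad \ell=h|\lambda|.$$

Symmetry of $A$ and the bound $E\zeta^6\le15$ give

$$Eu=\ell^2,\qquad Eu^2\ge4\ell^2\cos^2\omega,\qquad Eu^3\le C\ell^4.$$

For $0<b<1$, the function $(1+u)^b$ has negative fourth derivative, so it lies below its cubic Taylor polynomial on $[-1,\infty)$. Hence

$$E|1-A\lambda|^{2b}\le1-b\ell^2\big[2(1-b)\cos^2\omega-1-Ch^2\big].$$

Since $2\cos^2\omega>1$, the bracket is positive for small $b$ and $h$ depending only on $\omega$. Thus $E\|\mathbf x_n\|^{2b}\le e^{-cn/\kappa^2}\|\mathbf x_0\|^{2b}$, and Markov's inequality proves (a).

**Part (b).** Choose $\omega_1\in(\pi/4,\omega)$ and an integer $n$ with $\omega_1+\pi/n\le\omega$. In polar coordinates $(r,\vartheta)$, set

$$F=r\cos\Big(\omega_1+\operatorname{dist}\big(\vartheta,\tfrac{2\pi}n\mathbb Z\big)\Big).$$

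This function is continuous and increases along rays. It is linear on each of $2n$ sectors, with a unit gradient at angle $\chi\in[\omega_1,\omega]$ to $\mathbf x$. For $f=F^2/2$ we therefore have $|\lambda|=\cos\chi\in[\cos\omega,1]$.

Let $W(y)=\log|1-y\lambda|$. Since $|1-y\lambda|\ge\sin\omega_1$ for real $y$, we have $W\ge\log\sin\omega_1$ and $|W(y)|\le|y|/\sin\omega_1$. Also $\operatorname{Re}\lambda^2\le-\cos^2\omega\,|\cos2\omega_1|<0$, so

$$W(y)+W(-y)=\log|1-y^2\lambda^2|\ge\log(1+cy^2).$$

Lemma 4 applies with $q=1$, uniformly over the current point. For some $s>0$ depending only on $\omega$, the process

$$\Big(\frac{\|\mathbf x_0\|}{\|\mathbf x_k\|}\Big)^s\exp\Big(-2\,\mathrm{SNR}\sum_{j<k}N_j\Big)$$

is therefore a supermartingale starting at $1$. Success within $T$ queries requires it to reach $\eta^{-s}e^{-2T\cdot\mathrm{SNR}}$, and the maximal inequality proves (b). ∎

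**Remark 1.** For a $1$-smooth, $(1/\kappa)$-strongly convex loss, the standard inequality

$$\langle\nabla f(\mathbf x),\mathbf x\rangle\ge\frac{\|\mathbf x\|^2+\kappa\|\nabla f(\mathbf x)\|^2}{1+\kappa}$$

gives $\cos\chi\ge2\sqrt\kappa/(1+\kappa)$. Part (a) therefore covers every such loss with $\kappa<3+2\sqrt2$, whether or not it is separable.
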